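# Batch Universal Prediction with an Unknown Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch regret measures how well a predictor trained on $n$ sequences of length $\ell$ predicts a new one. It has been studied when one memoryless or Markov source generates all the sequences. We let each sequence have its own source, drawn from an arbitrary unknown prior, as in the usual model of in-context learning. For Markov sources of any order, with $d$ parameters, we determine the minimax batch regret up to constant factors for all $n$ and $\ell$. It vanishes if and only if $n/\ell^{d/2}\to\infty$. In that regime, for $n$ subexponential in $\ell$, it obeys a Weyl law involving the Fisher volume of the class. The law gives the exact leading constant for priors bounded below, and the constant within a factor $e$ for arbitrary priors. For binary exchangeable sources we find the exact constant with no assumption on the prior: the regret is asymptotic to $\sqrt{\ell\log(n/\sqrt\ell)}/(2n)$.

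## I. Introduction

A universal predictor must assign probabilities to a sequence almost as well as the source that produced it, knowing only a class containing that source [1]. A language model faces this task after being trained on many other sequences. To account for training, Bondaschi and Gastpar [2] introduced *batch regret*, the excess logarithmic loss on a new batch of $\ell$ symbols after $n$ independent training batches. For the binary memoryless and Markov classes they considered, they obtained bounds of order $1/n$.

In those classes one source generates every batch, so that in the memoryless case the training set amounts to a single long sequence. The documents of a corpus, however, differ from one another. Models of in-context learning therefore draw a new source for each sequence [3], [4]. Training can then reveal only the prior, and the source of the test batch must be inferred from the batch itself. We ask how closely a trained predictor can approach the Bayes predictor that knows the prior.

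Formally, fix an alphabet $\mathcal X$ of size $k\ge2$, an order $r\ge0$ and a known initial context. A Markov source has a probability $\theta_{ua}$ for each context $u\in\mathcal X^r$ and symbol $a$. The case $r=0$ is the memoryless one. We regard the set $\Theta$ of all such parameters, boundary included, as a subset of $\mathbb R^d$, where $d=k^r(k-1)$. Let $p_\theta$ be the law of a batch on $\mathcal X^\ell$, and for a measure $G$ on $\Theta$ put $p_G=\int p_\theta\,dG(\theta)$.

In the interior of $\Theta$, let $\pi_\theta$ be the stationary distribution. The Fisher information rate $I(\theta)$ is the quadratic form $\sum_u\pi_\theta(u)\sum_a d\theta_{ua}^2/\theta_{ua}$. Let $\mathcal V=\int_\Theta\sqrt{\det I}<\infty$, and let $G_{\rm J}$ be the Jeffreys prior, with density $\sqrt{\det I}/\mathcal V$.

**Definition 1.** Let $\boldsymbol X^n$ consist of $n$ independent batches with law $p_G$. For $0\le\gamma<1$, the minimax batch regret is
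$$
R_\gamma(n,\ell)=\inf_{\hat p}\ \sup_{G\ge\gamma G_{\rm J}}\mathbb E\,D\big(p_G\,\|\,\hat p(\cdot\mid\boldsymbol X^n)\big),
$$
where $G$ ranges over probability measures. We write $R=R_0$ for the regret over all priors.

Our results involve the quantities
$$
\lambda=\log\Big(e+\frac n{\ell^{d/2}}\Big),\qquad W=\frac{\omega_d\,\mathcal V}{(2\pi)^d}\,(\ell\lambda)^{d/2},
$$
where $\omega_d$ is the volume of the unit ball. The number $W$ is Weyl's count of the modes of frequency at most $\sqrt{\ell\lambda}$ in the Fisher metric. We find the order of $R$ for all $n$ and $\ell$. In the regime
$$
\lambda\to\infty,\qquad\lambda=o(\ell),\tag{1}
$$
that is, $n/\ell^{d/2}\to\infty$ and $\log n=o(\ell)$, we prove that
$$
R_\gamma\sim\frac W{2n}\quad(\gamma>0),\qquad\quad(1-o(1))\frac W{2n}\le R\le(e+o(1))\frac W{2n},
$$
and that $R\sim W/(2n)$ in the binary memoryless case. Thus an unknown prior costs about as much as $W$ ordinary parameters. For memoryless sources $W=(\ell\lambda)^{d/2}/d!$.

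*Remark.* By convexity, $R(0,\ell)$ is the classical minimax redundancy $\frac d2\log\ell+O(1)$. The number of training batches needed to remove this redundancy is therefore its exponential. For mixtures of binary first-order Markov sources, for example, the regret does not vanish when $n$ is proportional to $\ell$.

*Notation.* Logarithms are natural and $\delta=e^{-4\lambda}$. The constants $c,C$ and those in $\asymp$ and $O(\varepsilon)$ depend only on $k,r$. Other $O(\cdot)$ and $o(\cdot)$ terms refer to (1). They may depend on fixed parameters $\varepsilon,\gamma$, and are uniform in everything else. For nonnegative vectors we set $D(f\|g)=\sum(f\log(f/g)-f+g)$. Each term lies between $(f-g)^2/(2\max(f,g))$ and $(f-g)^2/(2\min(f,g))$, and $D$ is subadditive in the pair $(f,g)$. If $f$ is a distribution, normalizing $g$ does not increase $D(f\|g)$.

### A. Related work

Batch regret was developed further in [5], [6]. The latter mentions a multi-source version but treats only a single source. The Fisher volume governs classical redundancy [7], and Baxter [8] studied learning across tasks when the prior lies in a parametric family. For arbitrary mixtures of Bernoulli sources, [9], [10] estimate $G$ in Wasserstein distance, which is a different problem from prediction.

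The closest results concern Gaussian mixtures. Their rates were long known up to logarithms [11], were characterized by local entropy in [12], and have recently been sharpened in [13], [14]. Optimal Kullback–Leibler rates for mixtures of finitely many known densities appear in [15]. These works leave constant factors unspecified. Exact constants are known for analytic functions in Gaussian noise [16], where variance dominates bias. The same happens here, but logarithmic loss magnifies errors where $p_G$ is small, so the approximating space must adapt to $G$. To our knowledge, neither the order nor the constant of $R$ was known, even for Bernoulli mixtures.

### B. Overview

Section II treats mixtures of Markov sources of any order. Section III obtains the exact constant for all binary exchangeable sources. Two local approximation lemmas, and the lower bounds in Theorem 1, are proved in the Appendix. We make no claim of computational efficiency.

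## II. Mixtures of Markov sources

We begin with an extension of Laplace's add-one rule to convex classes. Its proof is a leave-one-out form of the shrinking argument of Blum and Kalai [17].

**Lemma 1.** *Let $\mathcal C$ be a compact convex set of distributions on a finite set, of affine dimension $m$. There is a predictor such that, given $n$ samples from any distribution $p$,*
$$
\mathbb E\,D(p\|\hat p)\le\min_{q\in\mathcal C}D(p\|q)+\log\Big(1+\frac m{n+1}\Big).
$$

*Proof.* We may discard the symbols on which all of $\mathcal C$ vanishes, since the bound is infinite if $p$ charges them. Let $Z(x^n)=\int_{\mathcal C}\prod_i g(x_i)\,dg$ and $\hat p(y|x^n)=Z(x^n,y)/Z(x^n)$. For $q\in\mathcal C$ and $s\in[0,1]$, the inclusion $(1-s)\mathcal C+sq\subseteq\mathcal C$ gives
$$
(1-s)^m\int_{\mathcal C}\prod_{i=1}^{n+1}\big((1-s)g(x_i)+sq(x_i)\big)\,dg\le Z(x^{n+1}).
$$
Equality holds at $s=0$. Differentiating there, with $x_{-i}$ denoting the sample without $x_i$, we get
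$$
\sum_{i=1}^{n+1}\frac{q(x_i)}{\hat p(x_i|x_{-i})}\le n+1+m .
$$
Exchangeability and Jensen's inequality finish the proof. ∎

The next lemma places $p_G$ close to a convex set of dimension $O(W)$.

**Lemma 2.** *There is a fixed absolutely continuous probability measure $\mu$ on $\Theta$ such that, whenever $1\le\lambda\le\ell$, the set $\Theta$ splits into $M_0\le C(\ell/\lambda)^{d/2}$ cells of equal $\mu$-measure and diameter at most $C\sqrt{\lambda/\ell}$, with the following property. Cell $i$ has a distribution $\sigma_i$ and a linear space $E_i$ of dimension at most $C\lambda^d$. For every $\theta$ in the cell, $p_\theta\le e^{4d\lambda}\sigma_i$, and $p_\theta$ is within $L^1$ distance $\delta$ of a distribution in $E_i$.*

The proof is in Appendix A.

To convert $L^1$ errors into divergence, let $p\le\Gamma\sigma$ for distributions $p,\sigma$, and let $0\le p'\le p$ with $\|p-p'\|_1\le\rho\le1$. Subadditivity gives, for every $q\ge0$,
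$$
D(p\|q+\rho\sigma)\le D(p'\|q)+\rho\log(e\Gamma/\rho).\tag{2}
$$
In particular, suppose $\Gamma=e^{4d\lambda}$ and $q$ is a distribution with $\|p-q\|_1\le2\delta$. Taking $p'=\min(p,q)$ gives
$$
D\Big(p\,\Big\|\,\frac{q+2\delta\sigma}{1+2\delta}\Big)\le C\lambda\delta.\tag{3}
$$

**Theorem 1.** *For all $n\ge0$ and $\ell\ge1$,*
$$
R(n,\ell)\asymp\log\Big(1+\frac{(\ell\min\{\lambda,\ell\})^{d/2}}{n+1}\Big).
$$
*Moreover, if $\Lambda=\log(\ell^{d/2}/(n+1))\ge1$, then $\Lambda-\log\Lambda-C\le R(n,\ell)\le\Lambda+C$.*

*Proof.* The vector $p_\theta$ is a polynomial in $\theta$ of degree at most $\ell$. Hence all $p_G$ lie in a space of dimension at most $C\ell^d$, and Lemma 1 gives the upper bound when $\lambda>\ell$.

If $\lambda\le\ell$, let $\mathcal C$ be the set of distributions in the span of all the $E_i$ and $\sigma_i$. Its dimension is at most $C(\ell\lambda)^{d/2}$. By (3), $\min_{q\in\mathcal C}D(p_\theta\|q)\le C\lambda\delta$ for every $\theta$. By convexity the same holds for every $p_G$. Since $\lambda\delta\le e^{-\lambda}\le\min\{1,\ell^{d/2}/(n+1)\}$, Lemma 1 gives both upper bounds. The lower bounds are proved in Appendix C. ∎

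For the rest of the section we work in regime (1). To find the constant we compare the sources locally with Gaussians. An ordinary normal approximation is too coarse, because the error must be smaller than $e^{-\lambda}$. We use instead an exact factorization, whose factors have size $e^{o(\lambda)}$.

On the torus $\mathbb T=(\mathbb R/T\mathbb Z)^d$, let $P_s$ denote convolution with the periodized Gaussian of covariance $s\,\mathrm{Id}$. A *Gaussian mixture* is a function $P_1\nu$ with $\nu$ a finite positive measure, and its *mass* is $\nu(\mathbb T)$. Put
$$
m_0=\omega_d\big(T\sqrt\lambda/2\pi\big)^d .
$$
If $T$ is proportional to $\sqrt\lambda$ and $a>0$ is fixed, there are $(1+o(1))a^{d/2}m_0$ Fourier frequencies $\omega$ with $|\omega|^2\le a\lambda$.

**Lemma 3.** *Fix $0<\varepsilon<1/4$. There is a constant $A$ such that, with $T=A\sqrt\lambda$, the following holds eventually. There are disjoint sets $\Theta_b\subset\Theta$ and disjoint sets $B_b\subset\mathcal X^\ell$, for $b=1,\dots,M$, where $Mm_0=(1+O(\varepsilon))W$, and a set $Q\subset\mathbb T$, with three properties.*

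*(i) For every $\theta$, $\sum_{b:\,\theta\notin\Theta_b}p_\theta(B_b)\le\delta$. Say that a cell is inside $b$ if $p_\theta(B_b)\ge1-\delta$ throughout the cell. After any $o(M)$ indices are discarded, all but $O(\varepsilon)M_0$ cells are inside a remaining index.*

*(ii) There is a positive linear map $U_b$ from functions on $Q$ to vectors supported on $B_b$, with $\|U_b1\|_1\le e^{o(\lambda)}$. For $\theta\in\Theta_b$ there is a Gaussian mixture $\varphi_\theta$ of mass $e^{o(\lambda)}$ such that*
$$
\|1_{B_b}p_\theta-U_b\varphi_\theta\|_1\le2\delta .
$$
*Also, $M\int_{\Theta_b}\varphi_\theta\,dG_{\rm J}\ge e^{-o(\lambda)}$ on $Q$.*

*(iii) There are a prior $G_b$ with $p_{G_b}(B_b)\ge1-\delta$ and a space $H_b$ of bounded functions on its support, of dimension $(1+O(\varepsilon))m_0$, such that*
$$
\|1_{B_b}\,p_{hG_b}\|_1\ge e^{-(1-\varepsilon)\lambda/2}\|h\|_\infty\qquad(h\in H_b).
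$$

The proof is in Appendix B.

**Theorem 2.** *For fixed $0\le\gamma<1$, in regime (1),*
$$
R_\gamma(n,\ell)\ge(1-o(1))\frac W{2n}.
$$

*Proof.* Put $w=(1-\gamma)/M$, $G_0=\gamma G_{\rm J}+w\sum_bG_b$ and $\bar p=p_{G_0}$. Keep the indices with $\bar p(B_b)\le\lambda/M$, which excludes at most $M/\lambda$ of them. For each, restrict $H_b$ to the functions with $\int h\,dG_b=0$, losing at most one dimension.

Choose a basis $h_{bj}$ of this space such that, with $v_{bj}=w\,p_{h_{bj}G_b}$, the functions $e_{bj}=1_{B_b}v_{bj}/\bar p$ are orthonormal in $L^2(\bar p)$. The $B_b$ are disjoint, so all the $e_{bj}$ together form an orthonormal system of size $(1+O(\varepsilon))W$.

Cauchy–Schwarz gives $\|1_{B_b}v_{bj}\|_1^2\le\lambda/M$. By Lemma 3(iii),
$$
\|h_{bj}\|_\infty^2\le Me^{(1-\varepsilon)\lambda+o(\lambda)}.\tag{4}
$$
Since $|v_{bj}|\le\|h_{bj}\|_\infty\,wp_{G_b}$ and $wp_{G_b}\le\bar p$, we also have
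$$
\sum_y v_{bj}^2/\bar p\le1+w\delta\|h_{bj}\|_\infty^2=1+o(1).\tag{5}
$$

Let $s=\varepsilon/\max_b\sum_j\|h_{bj}\|_\infty$. Draw independent coefficients $\xi_{bj}$ with density $s^{-1}\cos^2(\pi\xi/2s)$ on $[-s,s]$, and set
$$
G=G_0+w\sum_{b,j}\xi_{bj}h_{bj}G_b .
$$
This is a probability measure with $G\ge\gamma G_{\rm J}$ and $|p_G/\bar p-1|\le\varepsilon$. The Bayes predictor $\hat p$ is the posterior mean of $p_G$, so it satisfies the same ratio bound. Bessel's inequality now gives
$$
D(p_G\|\hat p)\ge\frac1{2(1+\varepsilon)}\sum_{b,j}\Big(\sum_y(p_G-\hat p)\,e_{bj}\Big)^2.\tag{6}
$$

Conditionally on the other coefficients, $\sum_yp_Ge_{bj}$ equals $\xi_{bj}$ plus a constant. The van Trees inequality [18] bounds the Bayes mean squared error for $\xi_{bj}$ from below by the reciprocal of the sum of two terms: the expected Fisher information of the data, and that of the prior. By (5), the first is at most $(1+o(1))n/(1-\varepsilon)$. By (4), the second is
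$$
\pi^2/s^2\le Me^{(1-\varepsilon)\lambda+o(\lambda)}=o(n),
$$
because $M\le C\ell^{d/2}$ and $n\ge\frac12e^\lambda\ell^{d/2}$. Each square in (6) therefore has expectation at least $(1-\varepsilon-o(1))/n$. Sum these bounds and let $\varepsilon\to0$. ∎

The upper bound requires approximating Gaussian mixtures with an error that is small where the mixture is small. Let $\mathcal F$ be the set of Gaussian mixtures $f\ge\delta$ of mass at most $e^{\varepsilon\lambda}$. A linear space $V$ is *adapted* to $f_0\in\mathcal F$ on a set $S$ if, for every $f\in\mathcal F$ with $f\le2f_0$, some $v\in V$ satisfies
$$
(f-v)^2\le e^{-(1+\varepsilon)\lambda}f_0\quad\text{on }S.\tag{7}
$$

**Lemma 4.** *For large $\lambda$, every $f_0\in\mathcal F$ has an adapted space*

*(a) of dimension at most $(1+O(\varepsilon))m_0$ on the set $\{f_0\ge e^{-\varepsilon\lambda}\}$;*

*(b) of dimension at most $((1+2/d)^{d/2}+O(\varepsilon))m_0$ on all of $\mathbb T$.*

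*Proof.* For (a), truncate the Fourier series of $f$ at $|\omega|^2\le(1+5\varepsilon)\lambda$. The coefficients are at most $T^{-d}e^{\varepsilon\lambda-|\omega|^2/2}$ in modulus. The squared error is thus at most $e^{-(1+3\varepsilon)\lambda+o(\lambda)}$, which gives (7).

For (b) we follow a Gram determinant along the heat flow, using elementary forms of the eigenvalue and gradient estimates of Li and Yau [19], [20]. Let $m$ be the number of frequencies with $|\omega|^2\le(1+2/d)(1+3\varepsilon)\lambda$. The average of $|\omega|^2$ over them is $(1+3\varepsilon+o(1))\lambda$.

Suppose no space of dimension less than $m$ is adapted. Then we can choose $f_i=P_1\nu_i\in\mathcal F$ with $f_i\le2f_0$, for $i=1,\dots,m$, such that $f_i$ violates (7) for every $v$ in the span of its predecessors. Put $g_s=\sum_iP_s\nu_i$, and let $\Gamma_s$ be the Gram matrix of the $P_s\nu_i$ in $L^2(1/g_s)$. Its diagonal entries are at most $e^{\varepsilon\lambda}$, so
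$$
m^{-1}\log\det\Gamma_{1/\lambda}\le\varepsilon\lambda.\tag{8}
$$

Let $F_s$ be a linear combination of the $P_s\nu_i$ with fixed coefficients. Cauchy–Schwarz for $P_{1/\lambda}$ gives, pointwise,
$$
\frac{F_1^2}{2mf_0}\le\frac{F_1^2}{g_1}\le C\lambda^{d/2}\int\frac{F_{1-1/\lambda}^2}{g_{1-1/\lambda}} .
$$
A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. Hence
$$
m^{-1}\log\det\Gamma_{1-1/\lambda}\ge-(1+\varepsilon)\lambda-O(\log\lambda).\tag{9}
$$

On the other hand, with $\psi=F_s/\sqrt{g_s}$, integration by parts gives
$$
-\frac d{ds}\int\frac{F_s^2}{g_s}=\int g_s\Big|\nabla\frac{F_s}{g_s}\Big|^2=\int|\nabla\psi|^2+\int\frac{\Delta\sqrt{g_s}}{\sqrt{g_s}}\,\psi^2 .
$$
The function $\log g_s(t)+|t|^2/(2s)$ is the logarithm of a Laplace transform, so it is convex on $\mathbb R^d$. Therefore $\Delta\sqrt{g_s}/\sqrt{g_s}\ge\frac12\Delta\log g_s\ge-d/(2s)$.

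Sum the identity over a basis that is orthonormal at time $s$. The corresponding $\psi$ are orthonormal in $L^2(\mathbb T)$, so their Dirichlet energies add up to at least the sum of the $m$ smallest values of $|\omega|^2$. Thus
$$
\frac1m\frac d{ds}\log\det\Gamma_s\le-(1+3\varepsilon+o(1))\lambda+\frac d{2s}.
$$
Integrating from $1/\lambda$ to $1-1/\lambda$ contradicts (8) and (9). ∎

**Theorem 3.** *In regime (1),*
$$
R(n,\ell)\le\Big(\big(1+\tfrac2d\big)^{d/2}+o(1)\Big)\frac W{2n},\qquad R_\gamma(n,\ell)\sim\frac W{2n}\quad\text{for fixed }0<\gamma<1 .
$$

*Proof.* Put $\kappa=(1+2/d)^{d/2}$ if $\gamma=0$, and $\kappa=1$ otherwise. By Theorem 2 it suffices to prove $R_\gamma\le(\kappa+o(1))W/(2n)$. Write $p=p_G$. We first build a predictor from $n'=n-\lceil\varepsilon n\rceil$ batches and $o(W)$ nats of side information about $G$, and then remove the side information.

*Step 1: side information.* Call $b$ *good* if
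$$
G(\Theta_b)\le\lambda/M,\qquad\int_{\Theta\setminus\Theta_b}p_\theta(B_b)\,dG\le\lambda\delta/M .
$$
By Lemma 3(i) and Markov's inequality, all but $2M/\lambda$ indices are good. For a good $b$, define
$$
f=\delta+M\int_{\Theta_b}\varphi_\theta\,dG\in\mathcal F,\qquad\tilde p=U_bf/M .
$$
Lemma 3(ii) gives
$$
\|1_{B_b}p-\tilde p\|_1\le e^{-4\lambda+o(\lambda)}/M.\tag{10}
$$

Bronshtein's theorem [21] states that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^d$ have sup-norm $\rho$-entropy $O(\rho^{-d/2})$. For members of $\mathcal F$, the function $\log f(t)+|t|^2/2$ is convex and $O(\lambda)$ on $[-T,T]^d$. It is therefore $O(\lambda/T)$-Lipschitz on $[-T/2,T/2]^d$. After rescaling, we obtain a subset of $\mathcal F$ of log-cardinality $O(\lambda^{d/2})$ that contains, for every $f\in\mathcal F$, an $f_0$ with $|\log(f/f_0)|\le\varepsilon$.

The side information consists of the set of good indices, one such $f_0$ for each, and the integers $n_i=\lceil M_0\,G(\text{cell }i)\rceil$. Since $\sum_in_i\le2M_0$, the logarithm of the number of possibilities is
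$$
O(M\lambda^{d/2}+M_0)=O(\ell^{d/2})=o(W).\tag{11}
$$

*Step 2: estimation on a good $B_b$.* If $\gamma>0$, then $f_0\ge e^{-o(\lambda)}$ on $Q$ by Lemma 3(ii). So in either case Lemma 4 supplies a space $V$, adapted to $f_0$ on $Q$, of dimension at most $m=(\kappa+O(\varepsilon))m_0$.

Let $p_0=U_bf_0/M$. On its support put $g=\tilde p/p_0\in[e^{-\varepsilon},e^\varepsilon]$. Let $(e_j)$ be an orthonormal basis of $\{U_bv/U_bf_0:v\in V\}$ in $L^2(p_0)$, and let $a_j=\sum_y\tilde p\,e_j$ be the coefficients of $g$. By positivity of $U_b$, Cauchy–Schwarz and (7), some $v\in V$ satisfies
$$
(U_b(f-v))^2\le e^{-(1+\varepsilon)\lambda}\,(U_bf_0)(U_b1).
$$
It follows that
$$
\Big\|g-\sum_ja_je_j\Big\|_{L^2(p_0)}^2\le e^{-\lambda}/M.\tag{12}
$$

Put $\chi=\sum_je_j^2$ and $S=\{y:p_0(y)>0,\ \chi(y)\le Me^{3\lambda}\}$. Then $p_0(S^c)\le me^{-3\lambda}/M$. Let $\hat a_j$ be the average of $e_j1_S$ over the $n'$ batches. By (10),
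$$
\sum_j\operatorname{Var}\hat a_j\le\frac1{n'}\sum_Sp\chi\le\frac{e^\varepsilon m+1}{n'} .
$$
By (10) and Bessel's inequality, the bias vector satisfies
$$
|\mathbb E\hat a-a|\le\sqrt{Me^{3\lambda}}\,\|1_{B_b}p-\tilde p\|_1+e^\varepsilon\sqrt{p_0(S^c)}\le e^{-\lambda}/\sqrt M .
$$

Clip $\sum_j\hat a_je_j$ to $[e^{-\varepsilon},e^\varepsilon]$, call the result $\hat g$, and put $q_b=\hat gp_0$. Clipping does not increase the distance to $g$. Together with (12), this gives
$$
\mathbb E\,D(\tilde p\|q_b)\le\frac{e^\varepsilon}2\,\mathbb E\|\hat g-g\|_{L^2(p_0)}^2\le\frac{(\kappa+O(\varepsilon))m_0}{2n}+\frac{Ce^{-\lambda}}M.\tag{13}
$$
Set $p'=\min(p,\tilde p)$ on $B_b$. Since $\tilde p\ge e^{-2\varepsilon}q_b$, we have $D(p'\|q_b)\le D(\tilde p\|q_b)+2\|\tilde p-p'\|_1$ on this set. By (10), the final bound in (13) therefore also holds for $p'$.

*Step 3: the remaining batches.* Let $B_0$ be the complement of the union of the good $B_b$. Merge all batches outside $B_0$ into one symbol $*$. On the merged alphabet, let $\mathcal C$ be the set of distributions in the span of the point mass at $*$, the images of all the $\sigma_i$, and the images of the $E_i$ for cells not inside a good index. By Lemma 3(i), its dimension is $O(\varepsilon)W$.

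The image of each $p_\theta$ is within $2\delta$ of an element of $\mathcal C$. For a cell inside a good index, that element is the point mass. Let $q_0$ be the restriction to $B_0$ of the predictor of Lemma 1. By (3) and convexity,
$$
\mathbb E\,D(1_{B_0}p\|q_0)\le O(\varepsilon)W/n+C\lambda\delta.\tag{14}
$$

*Step 4: assembly.* Set $p'=p$ on $B_0$. By (10), $\|p-p'\|_1\le e^{-3\lambda}$. The distribution $\sigma$ proportional to $\sum_in_i\sigma_i$ satisfies $p\le2e^{4d\lambda}\sigma$. Predict with the normalization of
$$
q_0+\sum_{b\text{ good}}q_b+e^{-3\lambda}\sigma .
$$
By (2), (13), (14) and $e^{-\lambda}=o(W/n)$, the regret is at most $(\kappa+O(\varepsilon))W/(2n)$.

Finally, build this predictor for every possible value of the side information. Given $N$ distributions and $n''$ fresh samples, the progressive mixture rule [22] has expected divergence at most that of the best one plus $(\log N)/(n''+1)$. Apply it to the remaining $\lceil\varepsilon n\rceil$ batches. By (11) the added cost is $o(W/n)$. Letting $\varepsilon\to0$ completes the proof. ∎

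## III. Binary exchangeable sources

Now let $k=2$ and $r=0$. By de Finetti's theorem, the $p_G$ are exactly the batch distributions of infinite exchangeable binary sequences. Here $d=1$, $\mathcal V=\pi$ and $W=\sqrt{\ell\lambda}$. In this case the gap between Theorems 2 and 3 can be closed.

**Theorem 4.** *If $n/\sqrt\ell\to\infty$ and $\log n=o(\ell)$, the minimax batch regret of the class of all binary exchangeable sources is*
$$
R(n,\ell)=(1+o(1))\,\frac{\sqrt{\ell\log(n/\sqrt\ell)}}{2n}.
$$

*Proof.* The lower bound is Theorem 2. In the proof of Theorem 3, $\kappa$ enters only through the dimension of the adapted space. It thus suffices to give every $f_0\in\mathcal F$ an adapted space of dimension $(1+O(\varepsilon))m_0$ on the whole circle. We interpolate at nodes distributed according to a potential, as in weighted approximation theory [23]. The positions of the nodes will depend on $f_0$, but their number will not.

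Put $w=\log f_0$. For large $T$,
$$
-1\le w''\le T^2.\tag{15}
$$
The lower bound is the convexity used above. The upper bound follows from $w''\le f_0''/f_0$ and the inequality $\sum_j(t+jT)^2\phi(t+jT)\le T^2\sum_j\phi(t+jT)$, where $\phi$ is the standard Gaussian density.

Let $m$ be the smallest even integer such that $\Omega=\pi m/T$ is at least $\sqrt{(1+3\varepsilon)\lambda}$. Then $m=(1+O(\varepsilon))m_0$. Let $\Phi(t,y)$ be the periodic harmonic function on $0<y<\Omega$ with
$$
\Phi(t,0)=w(t)-\Omega^2,\qquad\Phi(t,\Omega)=w(t).
$$
It is smooth up to the boundary. For any constant $a$, the function
$$
w(t)-\Omega^2+\Omega y+\tfrac a2y(\Omega-y)
$$
has the same boundary values and Laplacian $w''-a$. By (15) and the maximum principle, it lies below $\Phi$ for $a=-1$ and above $\Phi$ for $a=T^2$. Consequently
$$
\Omega/2\le\partial_y\Phi(t,0)\le\Omega(1+T^2/2).
$$
So $\nu(dt)=\pi^{-1}\partial_y\Phi(t,0)\,dt$ is a positive measure with density $O(\lambda^{3/2})$. The mean of $\Phi$ over $t$ is linear in $y$ with slope $\Omega$. Hence $\nu$ has mass $T\Omega/\pi=m$, whatever $f_0$ is. Choose nodes $t_1,\dots,t_m$ that cut the circle into arcs of $\nu$-mass one.

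Extend $\Phi$ evenly to $|y|\le\Omega$, so that $\Delta\Phi=2\pi\nu$. With $z=t+iy$ and $S(z)=\log|\sin(\pi z/T)|$, the function $\Phi-S*\nu$ is harmonic, periodic and even in $y$. It is therefore the real part of a holomorphic function $H$ that is real on the real axis, and hence periodic. Define
$$
\Psi(z)=e^{H(z)}\prod_{j=1}^m\sin\frac{\pi(z-t_j)}T .
$$
This function is periodic because $m$ is even, and $\log|\Psi|-\Phi=\sum_jS(z-t_j)-S*\nu$. Compare each node with an adjacent arc. At height $y>0$, this difference is then at most the total variation of $t\mapsto S(t+iy)$ in absolute value, which is $2\log\coth(\pi y/T)$. In particular,
$$
\log|\Psi(t\pm i\Omega)|\ge w(t)-O(1).\tag{16}
$$

For the real axis, take $y_0=\lambda^{-2}$. The function $S(t+iy_0)-S(t)$ is nonnegative and has integral $\pi y_0$ over a period. Using the bound on the density of $\nu$, we get
$$
\sum_jS(t-t_j)\le(S*\nu)(t+iy_0)+O(\log\lambda)\le(S*\nu)(t)+O(\log\lambda).
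$$
That is,
$$
\log|\Psi(t)|\le w(t)-\Omega^2+O(\log\lambda).\tag{17}
$$

Let $V$ be spanned by the $m$ real functions $\Psi(t)\cot(\pi(t-t_j)/T)$. A Gaussian mixture $f\le2f_0$ is entire and satisfies $|f(t\pm i\Omega)|\le2e^{w(t)+\Omega^2/2}$. Integrate over the boundary of one period of the strip, whose vertical sides cancel. The residue theorem gives a $v\in V$ with
$$
f(t)-v(t)=\frac{\Psi(t)}{2iT}\oint\frac{f(z)}{\Psi(z)}\cot\frac{\pi(z-t)}T\,dz .
$$
By (16) and (17), $|f-v|\le f_0\,e^{-\Omega^2/2+O(\log\lambda)}$. Since $f_0\le e^{\varepsilon\lambda}$ and $\Omega^2\ge(1+3\varepsilon)\lambda$, this implies (7) on the whole circle. ∎

For $d\ge2$ we have not determined whether the factor $(1+2/d)^{d/2}<e$ in Theorem 3 can be removed. By the second part of that theorem, any excess must come from priors that are not uniformly bounded below. The leading constants in the transitional regimes $n\asymp\ell^{d/2}$ and $\log n\asymp\ell$ also remain open, although Theorem 1 gives the order in both.

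## Appendix

### A. Proof of Lemma 2

Write each unit vector $(\sqrt{\theta_{ua}})_a$ in spherical coordinates. This parametrizes $\Theta$ by a Lipschitz map of $\alpha\in[0,\pi/2]^d$, which is a diffeomorphism in the interior. Let $\mu$ be the image of the uniform measure. The cells are the images of a grid of equal cubes of side at most $h=\sqrt{\lambda/\ell}$, with shared points assigned arbitrarily.

The vector $s_\alpha=\sqrt{p_\theta}$ extends to an entire function of $\alpha$. We have $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)\le e^{2(\operatorname{Im}z)^2}$. Summing over the symbols of a batch from last to first gives
$$
\|s_z\|_2^2\le e^{2\ell|\operatorname{Im}z|^2},\qquad z\in\mathbb C^d.\tag{18}
$$

Let $\alpha$ lie in the cube with center $\alpha_i$. By the submean inequality, $|s_\alpha(y)|^2$ is at most $4^d$ times the average of $|s_z(y)|^2$ over the polydisc of radius $h$ about $\alpha_i$. Normalize this average to define $\sigma_i$. By (18), $p_\theta\le4^de^{2d\lambda}\sigma_i\le e^{4d\lambda}\sigma_i$.

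Also by (18), the map $\zeta\mapsto s_{\alpha_i+\zeta(\alpha-\alpha_i)}$ has norm at most $e^{d\lambda}$ on $|\zeta|\le2$. By Cauchy's estimate, the Taylor polynomial $\tilde s_\alpha$ of degree $J$ about $\alpha_i$ has error at most $e^{d\lambda}2^{-J}$. This is at most $\delta/4$ for some $J\le C\lambda$. The distribution $\tilde s_\alpha^2/\|\tilde s_\alpha\|_2^2$ is then within $4\|s_\alpha-\tilde s_\alpha\|_2\le\delta$ of $p_\theta$. It lies in the span $E_i$ of the $\binom{2J+d}d$ coefficient vectors of the polynomial $\alpha\mapsto\tilde s_\alpha^2$. ∎

### B. Proof of Lemma 3

*Boxes.* Choose $\beta>0$ such that $\Theta^*=\{\theta:\min\theta_{ua}\ge\beta\}$ has measure at least $1-\varepsilon$ under both $\mu$ and $G_{\rm J}$. On $\Theta^*$ we have $\pi_\theta(u)\ge\beta^r$. Below, $K\ge8$ is sufficiently large given $\beta$, and $A$ is sufficiently large given $K$ and $\varepsilon$. Let $Q_j\subset\mathbb R^d$ be the centered open cube of side $(A-jK)\sqrt\lambda$.

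Take the cubes of a grid of side $(\lambda/\ell)^{1/4}$ that lie in $\Theta^*$. In each, freeze the Fisher matrix at its central value, denoted $I_b$, and pack the cube with a grid of boxes
$$
\Theta_b=\tau_b^{-1}(Q_0),\qquad\tau_b(\theta)=\sqrt\ell\,I_b^{1/2}(\theta-\theta_b).
$$
The boxes cover all but $o(1)$ of the volume of $\Theta^*$. Each has Fisher volume $(1+o(1))A^d(\lambda/\ell)^{d/2}$. Hence $Mm_0=(1+O(\varepsilon))W$. Put $Q=Q_1$.

*Concentration.* Following [24], give each context $u$ an independent stack of i.i.d. symbols with law $\theta_u$. Generate the batch $Y$ by reading the next symbol from the stack of the current context. Let $N_u$ be the number of symbols read from stack $u$, and let $\hat\theta(Y)$ be the empirical transition probabilities.

Let $\mathcal E$ be the event that, for all $u,a$ and $j\le2\ell$, the number of occurrences of $a$ among the first $j$ symbols of stack $u$ is within $3\sqrt{\ell\lambda}$ of $j\theta_{ua}$. Hoeffding's maximal inequality gives $\Pr_\theta(\mathcal E^c)\le2k^{r+1}e^{-9\lambda}\le\delta$ for every $\theta\in\Theta$.

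On $\mathcal E$, the numbers of entries to and exits from each context differ by at most one, so $(N_u)$ satisfies the stationarity equations up to $O(\sqrt{\ell\lambda})$. Uniformly for $\theta\in\Theta^*$, this gives
$$
N_u=\ell\pi_\theta(u)+O(\sqrt{\ell\lambda}).\tag{19}
$$
Also on $\mathcal E$, let $\bar\theta$ be the frequencies in any initial segments of the stacks with lengths in $[\beta^r\ell/2,2\ell]$. For $K$ large, every $\theta\in\Theta$ and every $b$,
$$
|\tau_b(\bar\theta)-\tau_b(\theta)|<K\sqrt\lambda/4.\tag{20}
$$

*Proof of (i).* Define
$$
B_b=\{y:\min_uN_u\ge\beta^r\ell/2,\ \tau_b(\hat\theta(y))\in Q_2\}.
$$
By (20), on $\mathcal E$ the event $Y\in B_b$ forces $\theta\in\Theta_b$. This proves the first assertion.

By (19) and (20), $p_\theta(B_b)\ge1-\delta$ whenever $\tau_b(\theta)\in Q_3$. For $K$ large, every cell that meets $\tau_b^{-1}(Q_4)$ is therefore inside $b$. After $o(M)$ indices are discarded, these sets cover $\Theta^*$ except for volume at most $CK/A+o(1)$. For $A$ large, the exceptional set has $\mu$-measure at most $\varepsilon$. The cells have equal $\mu$-measure, so (i) follows.

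*Factorization.* Fix $b$ and lengths $L_u=(1+o(1))\ell\pi_{\theta_b}(u)$. Let $\bar\theta_u$ be the frequencies among the first $L_u$ symbols of stack $u$. The statistic $t=\tau_b(\bar\theta)$ is sufficient for these symbols. It takes values in an affine lattice of mesh $O(\ell^{-1/2})$ and covolume $v$ of order $\ell^{-d/2}$. Its law $\mathsf P_\theta$ satisfies
$$
\log\frac{\mathsf P_\theta(t)}{\mathsf P_{\theta_b}(t)}=\sum_{u,a}L_u(\bar\theta_{ua}-\theta_{b,ua})\log\frac{\theta_{ua}}{\theta_{b,ua}}-\sum_uL_uD(\theta_{b,u}\|\theta_u).
$$
The first sum is exactly linear in $t$; write it as $\eta(\theta)\cdot t$. The map $\eta\circ\tau_b^{-1}$ fixes the origin and has derivative $\mathrm{Id}+o(1)$ on $Q_0$. So $\eta$ is injective on $\Theta_b$, equals $\tau_b+o(\sqrt\lambda)$, and has image containing $Q_1$.

For $\theta\in\Theta_b$ the second sum is $|\eta|^2/2+o(\lambda)$. Stirling's formula gives $\mathsf P_{\theta_b}(t)=v\,e^{-|t|^2/2+o(\lambda)}$ at every lattice point of $Q_0$. With $\phi$ the standard Gaussian density on $\mathbb R^d$, we obtain the exact identity
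$$
\mathsf P_\theta(t)=v\,a(t)\,c(\theta)\,\phi(t-\eta(\theta)),\qquad t\in Q_0,\ \theta\in\Theta_b,\tag{21}
$$
where $a(t)=e^{o(\lambda)}$ and $c(\theta)=e^{o(\lambda)}$.

We use the lengths $L_u^\pm=\lfloor\ell\pi_{\theta_b}(u)\pm\ell(\lambda/\ell)^{1/4}\rfloor$. By (19), $L_u^-\le N_u\le L_u^+$ on $\mathcal E$ whenever $\theta\in\Theta_b$.

*Proof of (ii).* Take $L=L^+$. Let $\varphi_\theta$ be the periodization of $c(\theta)\phi(\cdot-\eta(\theta))$, and define
$$
U_bf(y)=1_{B_b}(y)\sum_{t\in Q_1}v\,a(t)f(t)\Pr(Y=y,\ N_u\le L_u\ \forall u\mid t).
$$
By sufficiency, the conditional probability does not depend on $\theta$. Clearly $\|U_b1\|_1\le e^{o(\lambda)}$.

On $\mathcal E$, the event $Y\in B_b$ implies $t\in Q_1$, by (20). So by (21), applying $U_b$ to the unperiodized Gaussian reproduces $1_{B_b}p_\theta$ with $L^1$ error at most $\delta$. The other periodic translates are centered at distance at least $(K/2-o(1))\sqrt\lambda$ from $Q_1$. They contribute at most $e^{-8\lambda+o(\lambda)}\le\delta$.

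For $t\in Q_1$, the set $\{\theta:|\tau_b(\theta)-t|\le1\}$ has Jeffreys measure of order $\ell^{-d/2}$, and $\varphi_\theta(t)\ge e^{-o(\lambda)}$ on it. Since $M\ell^{-d/2}=e^{o(\lambda)}$, the last assertion of (ii) follows.

*Proof of (iii).* Take $L=L^-$, and let $G_b$ make $\eta(\theta)$ uniform on $Q_4$. Its support lies in $\tau_b^{-1}(Q_3)$, so $p_{G_b}(B_b)\ge1-\delta$. Let $H_b$ consist of the functions $h=g(\eta(\theta))/c(\theta)$, where $g$ is in the span of the Dirichlet eigenfunctions of $Q_4$ with eigenvalue at most $(1-2\varepsilon)\lambda$. These are products of sines, and for $A$ large their number is $(1+O(\varepsilon))m_0$.

Extend $g$ by zero and normalize $\|g\|_2=1$, so that $\|h\|_\infty\le e^{o(\lambda)}$. Put $F=\phi*g$. By Plancherel's theorem and Jensen's inequality,
$$
\|F\|_2^2\ge e^{-\|\nabla g\|_2^2}\ge e^{-(1-2\varepsilon)\lambda}.
$$
Outside $Q_1$, both the supremum and the $L^2$ norm of $F$ are at most $e^{-2\lambda}$. Hence $\|F\|_\infty\ge e^{-(1-2\varepsilon)\lambda/2-o(\lambda)}$, and the maximum is attained in $Q_1$.

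The frequencies $|\omega|>2\sqrt\lambda$ contribute at most $e^{-2\lambda+o(\lambda)}$ to $F$ and to $\nabla F$. Bernstein's inequality for the remaining band-limited part gives $\|\nabla F\|_\infty\le3\sqrt\lambda\|F\|_\infty$. So $|F|\ge\|F\|_\infty/2$ on a ball of radius $1/(6\sqrt\lambda)$. This radius is much larger than the lattice mesh, because $\lambda=o(\ell)$. By (21),
$$
\sum_t\Big|\int\mathsf P_\theta(t)\,h\,dG_b\Big|\ge\sum_{t\in Q_0}\frac{v\,a(t)|F(t)|}{\operatorname{vol}Q_4}\ge e^{-(1-2\varepsilon)\lambda/2-o(\lambda)}.
$$
On $\mathcal E$, the statistic $t$ equals a fixed function of $Y$. The left side is therefore at most $\|p_{hG_b}\|_1+2\delta\|h\|_\infty\le\|1_{B_b}p_{hG_b}\|_1+3\delta\|h\|_\infty$. This proves (iii). ∎

### C. Lower bounds in Theorem 1

Suppose first that $\Lambda\ge1$. Let $G_*$ be uniform on a fixed cube in the interior of $\Theta$. On this cube $\mathbb E|\hat\theta-\theta|^2\le C/\ell$, as follows from the Hoeffding bound of Appendix B with a variable deviation level. Since the Gaussian maximizes entropy for a given variance, the mutual information under $G_*$ satisfies $I_*=I(\theta;Y)\ge\frac d2\log\ell-C$.

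Let $G$ be uniform on a list of $N=\lceil(n+1)\Lambda\rceil$ independent draws from $G_*$. Let $Z$ consist of the training batches together with the indices and values of the atoms that generated them. Extra information cannot increase the Bayes risk, so $R\ge I(G;Y|Z)$.

Given $Z$, the test batch uses a new atom with probability at least $1-1/\Lambda$. Conditioning on whether it does so increases the mutual information by at most $\log2$. When it does, the list and the chosen index together carry information $I_*$ about $Y$, and the index has entropy at most $\log N$. Therefore
$$
R\ge(1-1/\Lambda)(I_*-\log N)_+-\log2\ge\Lambda-\log\Lambda-C.\tag{22}
$$

Next, Lemmas 2 and 3 involve $n$ only through $\lambda$, and the proof of Theorem 2 uses only $n\ge\frac12e^\lambda\ell^{d/2}$. We may thus replace $\lambda$ there by a free parameter $\lambda'$. The conclusion holds along every sequence with $\lambda'\to\infty$ and $\lambda'/\ell\to0$. Hence there are constants $\lambda_0\ge2$ and $c_0>0$ such that
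$$
R(n,\ell)\ge\frac{c(\ell\lambda')^{d/2}}n\qquad\text{if }\ \lambda_0\le\lambda'\le c_0\ell,\quad n\ge\tfrac12e^{\lambda'}\ell^{d/2}.\tag{23}
$$

Assume $\ell\ge\lambda_0/c_0$. If $\lambda\ge\lambda_0$, the required bound is (23) with $\lambda'=\min\{\lambda,c_0\ell\}$. If $\lambda<\lambda_0$, then (23) and the monotonicity of $R$ in $n$ give $R\ge c$. Together with (22) this gives $R\ge c(1+\Lambda_+)$, as required.

Finally, if $\ell<\lambda_0/c_0$, restrict $G$ to two sources that each repeat a single symbol. The problem becomes prediction of a Bernoulli variable from $n$ samples. Its regret is at least $c/(n+1)$ by the Pinsker and van Trees inequalities. ∎
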